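# A short proof of selection consistency for generalized varying coefficient partially linear models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wang, Wang and Amin (2018) state that the group SCAD estimator in a generalized varying coefficient partially linear model equals the oracle estimator with probability tending to one. We give a short, self-contained argument based on one expansion of the score and one comparison inequality. We work under their regularity and eigenvalue conditions, with a convex loss and with their third-derivative moment bound read conditionally on the covariates. With probability tending to one, the oracle estimator is then a strict local minimizer and has the correct structure. It is the unique global minimizer if the penalized objective is convex, as their proof asserts, or if their eigenvalue condition holds at every parameter value. Some such proviso is necessary: we exhibit a logistic model that satisfies all their hypotheses, but in which the oracle estimator is not a global minimizer.

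**Keywords:** Group SCAD, Oracle estimator, Quasi-likelihood, Selection consistency, Structure identification.

**Mathematics Subject Classification (2010):** 62J07, 62G05, 62G08.

## 1. Introduction

In a varying coefficient model (Hastie and Tibshirani, 1993[6]), the effect of each covariate may change with an index $T\in[0,1]$. When only some effects do so, one obtains the *generalized varying coefficient partially linear model* (GVCPLM)

$$g(\mu)=\sum_{j\in S_1}\beta_{0j}X_j+\sum_{j\in S_2}\{\beta_{0j}+\gamma_{0j}(T)\}X_j,\qquad \operatorname{Var}(Y\mid\mathbf X,T)=V(\mu). \tag{1.1}$$

Here $\mu=E(Y\mid\mathbf X,T)$, the functions $g$ and $V$ are known, and $S_1,S_2$ form an unknown partition of $\{1,\dots,p_n\}$.

Huang, Wei and Ma (2012)[7] and Wang and Song (2013)[13] estimated partitions of this kind by penalized least squares. Wang, Wang and Amin (2018)[14] treated (1.1) by quasi-likelihood, with a group version of the SCAD penalty of Fan and Li (2001)[3]. Their main result, Theorem 2.3, says that the penalized estimator equals the oracle estimator, and so recovers $S_1$, with probability tending to one.

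Their proof has three stages: a rate theorem for the oracle estimator, an optimality lemma whose proof is omitted, and a further expansion to verify that lemma's conditions. It reaches the global minimizer by asserting that the penalized objective is convex. This does not follow from their eigenvalue hypothesis, which concerns a single parameter value. In fact, **the theorem is false if read literally**, with an unrestricted global minimizer and curvature at that one value only (Example 2).

We therefore cannot prove the literal statement. Under the conditions of [14], made precise in Section 2, we prove that the oracle estimator is a strict local minimizer. We prove the full global conclusion whenever the asserted convexity holds, and also whenever the eigenvalue condition holds throughout the parameter set.

The argument has two steps. One expansion of the score both locates the oracle estimator and bounds the gradient there. A comparison of objective values, one coefficient at a time, then gives the local and global statements together. No optimality lemma or separate rate theorem is needed, and the only probabilistic tools are the inequalities of Markov and Chebyshev.

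The comparison adapts the idea used by Kim, Choi and Oh (2008)[8] for least squares with scalar coefficients. Kwon and Kim (2012)[9] obtained local and global oracle results for parametric likelihoods, and related results are given by Fan and Lv (2011)[4], Fan, Xue and Zou (2014)[5] and Loh and Wainwright (2017)[11]. Locating an estimator by an outward-pointing gradient is classical (Portnoy, 1984[12]). A penalty on the distance to the constants appears in Lian (2010)[10]. None of the results of these papers is used below.

Section 2 contains the theorem and its proof. Section 3 treats the standard models and gives the counterexample. Section 4 concludes.

## 2. Identification via the Group SCAD Penalty

The observations $(\mathbf X_i,T_i,Y_i)$, $1\le i\le n$, are independent copies from (1.1), whose law may depend on $n$. Write $\phi_{0j}=\beta_{0j}+\gamma_{0j}$, where $E\gamma_{0j}(T)=0$ and $\gamma_{0j}=0$ for $j\in S_1$. The remaining $d_n=|S_2|\ge1$ functions $\gamma_{0j}$ lie in a fixed Hölder class of order $r>1/2$. The letters $c,C$ denote positive constants that may change from line to line.

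### 2.1. Spline Approximation

Let $\mathcal S$ be a space of splines of fixed order $m\ge r$ on $[0,1]$, with bounded mesh ratio and normalized B-spline basis $B_1,\dots,B_{q_n}$. We use two standard facts (de Boor, 2001[2]). First, for $s=\sum_k\alpha_kB_k$,

$$c\|\boldsymbol\alpha\|^2/q_n\le\|s\|_2^2\le C\|\boldsymbol\alpha\|^2/q_n,\qquad\text{and hence}\quad \|s\|_\infty\le C\sqrt{q_n}\,\|s\|_2. \tag{2.1}$$

Second, there are $\phi_j^*\in\mathcal S$ with $\|\phi_j^*-\phi_{0j}\|_\infty\le Cq_n^{-r}$. For $j\in S_1$ we take $\phi_j^*=\beta_{0j}$.

Let $\mathcal V=\mathcal S^{p_n}$, with $\|\phi\|^2=\sum_j\|\phi_j\|_2^2$. The *oracle space* $\mathcal O$ consists of the $\phi\in\mathcal V$ for which $\phi_j$ is constant for all $j\in S_1$. Let $\mathcal W$ be the set of elements of $\mathcal V$ with at most one nonzero component. Put

$$[\phi]_i=\sum_jX_{ij}\phi_j(T_i),\qquad \eta=[\phi_0],\qquad \langle u,v\rangle_n=\frac1n\sum_iu_iv_i,\qquad \|u\|_n^2=\langle u,u\rangle_n .$$

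Products of vectors in $\mathbf R^n$ are taken entrywise.

### 2.2. Approach

Let $Q(\mu,y)=\int_\mu^y(y-s)/V(s)\,ds$. The SCAD penalty $p_\lambda$, with $\lambda=\lambda_n$ and fixed $a>2$, is nondecreasing and satisfies

$$p_\lambda(t)=\lambda t\quad(0\le t\le\lambda),\qquad p_\lambda(t)=\tfrac12(a+1)\lambda^2\quad(t\ge a\lambda).$$

Define

$$\ell(\phi)=\frac1n\sum_iQ\big(g^{-1}([\phi]_i),Y_i\big),\qquad L(\phi)=\ell(\phi)+\sum_jp_\lambda\big(v(\phi_j)\big),$$

where $v(s)=\|s-\int_0^1s\|_2$ is the distance from $s$ to the constants. The *oracle estimator* $\widetilde\phi$ minimizes $\ell$ over $\mathcal O$. For a minimizer $\widehat\phi$ of $L$, let $\widehat S_1=\{j:v(\widehat\phi_j)=0\}$.

This is the estimator of [14] with a redundancy removed. That paper writes $\phi_j=\beta_j+\sum_k\alpha_{jk}B_k$ and penalizes $\|\phi_j-\beta_j\|_2$. Since $\sum_kB_k=1$, the pair $(\beta_j,\boldsymbol\alpha_j)$ is not identified, and minimizing over the representations of $\phi$ gives $L$. Thus $\widehat\phi=\widetilde\phi$ means $(\widehat{\boldsymbol\beta}_n,\widehat{\boldsymbol\alpha}_n)=(\widetilde{\boldsymbol\beta}_n,\widetilde{\boldsymbol\alpha}_n)$ under any common centering.

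### 2.3. Asymptotic Results

Let $q_l(x,y)=\partial_x^lQ(g^{-1}(x),y)$ for $l=1,2,3$, and put

$$N=p_n+d_nq_n,\qquad \delta=\sqrt{N/n}+d_nq_n^{-r}.$$

The conditions are numbered as in [14], and $a_n\ll b_n$ means $a_n=o(b_n)$.

- (A0) The function $x\mapsto Q(g^{-1}(x),Y)$ is convex and three times continuously differentiable.
- (A1) The density of $T$ lies between $c$ and $C$.
- (A2) $c\le|X_{ij}|\le C$.
- (A4) $c<q_2(\eta_i,Y_i)<C$.
- (A5) $E\{q_3(\eta_i+u,Y_i)^2\mid\mathbf X_i,T_i\}\le C$ for $|u|\le1$.
- (A6) $\sqrt N\,\delta\to0$.
- (A7) $\delta\ll\lambda\ll\min_{j\in S_2}\|\gamma_{0j}\|_2$.

Fix $\kappa>0$ and let $\mathbf Z_i=(X_{ij}B_k(T_i))_{j,k}$. The eigenvalue condition at a point $\phi$ is

$$\rho_{\min}\Big(\frac1n\sum_iq_2([\phi]_i,Y_i)\,\mathbf Z_i\mathbf Z_i^\top\Big)\ge\frac{\kappa}{q_n}. \tag{E}$$

By (2.1), it gives $\ell''(\phi)(h,h)\ge c\|h\|^2$ for all $h\in\mathcal V$.

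These conditions compare with those of [14] as follows.

- There (E) is assumed at $\phi^*$ with $\kappa=1/(a-1)$. We allow any $\kappa>0$ and do not need their (A3).
- Condition (A0) is used in their proof without being listed, and (A6) is their four limits written as one.
- Their (A5) bounds $E[q_3(\cdot,Y)]^2$ with the argument unspecified. Our conditional reading is weaker than the almost sure bound on $q_3$ that they use for the cubic term.
- The mesh ratio enters only through the lower bound in (2.1), which (E) forces in any case. Indeed, if $h\in\mathcal W$ has nonzero component $s$, then $\ell''(\phi^*)(h,h)$ has mean at most $C\|s\|_2^2$, and Markov's inequality applies.

We record some immediate consequences. Put

$$\varepsilon_i=q_1(\eta_i,Y_i),\qquad w_i=q_2(\eta_i,Y_i),\qquad K_i=\sup_{|u|\le1}|q_3(\eta_i+u,Y_i)|.$$

Conditionally on the covariates, $\varepsilon_i$ has mean zero and variance $E(w_i\mid\mathbf X_i,T_i)\le C$, by (1.1) and (A4). Since $q_3(x,y)$ is affine in $y$, (A5) gives $K_i\le C(1+|Y_i-\mu_i|/V(\mu_i)^{1/2})$. Hence $E(K_i^2\mid\mathbf X_i,T_i)\le C$. Finally, (A2), the approximation bound, (2.1) and the Cauchy–Schwarz inequality give

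$$\|[\phi^*]-\eta\|_\infty\le C\delta,\qquad \|[h]\|_\infty\le C\sqrt N\,\|h\|\quad(h\in\mathcal O\cup\mathcal W). \tag{2.2}$$

**2.1. Lemma.** *Suppose that (A0)–(A2) and (A4)–(A6) hold, and that (E) holds at $\phi^*$ with probability tending to one. Then, with probability tending to one,*

$$\|h\|^2+\langle K,[h]^2\rangle_n\le C\|[h]\|_n^2\quad(h\in\mathcal O),\qquad \|[h]\|_n\le C\|h\|\quad(h\in\mathcal W). \tag{2.3}$$

*Moreover, $|\langle\varepsilon,[h]\rangle_n|\le O_P(\delta)\|h\|$ uniformly over $h\in\mathcal O\cup\mathcal W$.*

*Proof.* Let $\xi_i\in\mathcal O$ represent the functional $h\mapsto[h]_i$ on $\mathcal O$. By (2.2), $\|\xi_i\|^2\le CN$. For $\omega=1$ or $\omega=K$, the average of the operators $\omega_i\,\xi_i\otimes\xi_i$ therefore has Hilbert–Schmidt variance at most $CN^2/n\to0$. So, uniformly on $\mathcal O$,

$$\langle\omega,[h]^2\rangle_n=E(\omega_1[h]_1^2)+o_P(1)\|h\|^2. \tag{2.4}$$

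Since $E(K_1\mid\mathbf X_1,T_1)\le C$, this gives $\langle K,[h]^2\rangle_n\le C\|[h]\|_n^2+o_P(1)\|h\|^2$. By (E) and (A4),

$$c\|h\|^2\le\ell''(\phi^*)(h,h)\le C\|[h]\|_n^2+\langle K,[h]^2\rangle_n .$$

These two bounds prove the first part of (2.3). If the nonzero component of $h\in\mathcal W$ has its index in $S_2$, the second part follows from (2.4), (A1) and (A2). By (A2), changing that index changes $\|[h]\|_n$ by at most a constant factor.

On $\mathcal O$, the noise bound follows from $E\|n^{-1}\sum_i\varepsilon_i\xi_i\|^2\le CN/n$. For $\mathcal W$, let $\zeta_i\in\mathcal S$ represent $s\mapsto s(T_i)$, so that $\|\zeta_i\|_2^2\le Cq_n$. Then

$$\Big\|\sum_i\varepsilon_iX_{ij}\zeta_i\Big\|_2^2\le Cq_n\sum_i\varepsilon_i^2+U_j,\qquad U_j=\sum_{i\ne l}\varepsilon_i\varepsilon_lX_{ij}X_{lj}\,\zeta_i(T_l).$$

The first term is $O_P(nq_n)$ and does not depend on $j$. The summands of $U_j$ belonging to distinct unordered pairs are uncorrelated. Hence, by (A1),

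$$EU_j^2\le Cn^2E\zeta_1(T_2)^2\le Cn^2E\|\zeta_1\|_2^2\le Cn^2q_n .$$

Thus $\max_j|U_j|\le(\sum_jU_j^2)^{1/2}=O_P(n\sqrt{p_nq_n})$. Since $q_n+\sqrt{p_nq_n}\le2N$, we obtain $\max_j\|n^{-1}\sum_i\varepsilon_iX_{ij}\zeta_i\|_2=O_P(\sqrt{N/n})$. □

**2.2. Theorem.** (Selection Consistency). *Suppose that (A0)–(A2) and (A4)–(A7) hold, and that (E) holds at $\phi^*$ with probability tending to one. Then, with probability tending to one, $\widetilde\phi$ exists and is unique, its constant components are exactly those in $S_1$, and it is the unique minimizer of $L$ over each of the following sets:*

- (i) *the neighborhood $\{\phi:\max_j\|\phi_j-\widetilde\phi_j\|_2\le\lambda\}$;*
- (ii) *every convex set $\Omega\ni\widetilde\phi$ on which $L$ is convex;*
- (iii) *every convex set $\Omega\ni\widetilde\phi$ throughout which (E) holds.*

*The choice $\Omega=\mathcal V$ is allowed. Consequently, the minimizer $\widehat\phi$ over any such set satisfies*

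$$\Pr(\widehat\phi=\widetilde\phi)\to1\qquad\text{and}\qquad\Pr(\widehat S_1=S_1)\to1 .$$

*Proof.* All assertions below hold with probability tending to one. By (A6) and (A7), we may choose $\tau=\tau_n$ with $\delta\ll\tau\ll\min(\lambda,N^{-1/2})$.

*Step 1: the oracle estimator.* By (2.3), the ball $\mathcal B=\{\phi\in\mathcal O:\|[\phi-\phi^*]\|_n\le\tau\}$ is compact. For $\phi\in\mathcal B$, put $e=[\phi]-\eta$. By (2.2) and (2.3), uniformly on $\mathcal B$,

$$\|e\|_n\le2\tau,\qquad\|e\|_\infty\le C\sqrt N\tau=o(1),\qquad\langle K,e^2\rangle_n=O_P(\tau^2).$$

Taylor's formula gives $|q_1([\phi]_i,Y_i)-\varepsilon_i-w_ie_i|\le K_ie_i^2$. Hence, for $h\in\mathcal O\cup\mathcal W$,

$$\big|\ell'(\phi)h-\langle we,[h]\rangle_n\big|\le|\langle\varepsilon,[h]\rangle_n|+\langle K,e^2\rangle_n\|[h]\|_\infty\le o_P(\tau)\|h\|. \tag{2.5}$$

On the boundary of $\mathcal B$, take $h=\phi-\phi^*$. Then $\|h\|\le C\tau$ and $\|e-[h]\|_n\le C\delta$, so (2.5) gives $\ell'(\phi)h\ge c\tau^2-o_P(\tau^2)>0$. By convexity, $\ell$ attains its minimum over $\mathcal O$, and does so only in the interior of $\mathcal B$. The minimizer $\widetilde\phi$ is unique, because on $\mathcal B$

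$$\ell''(\phi)(h,h)\ge\langle w-\|e\|_\infty K,\,[h]^2\rangle_n\ge c\|h\|^2\qquad(h\in\mathcal O).$$

Applying (2.5) at $\widetilde\phi$ and using (2.3), we have

$$\ell'(\widetilde\phi)h=0\quad(h\in\mathcal O),\qquad|\ell'(\widetilde\phi)h|\le C\tau\|h\|\quad(h\in\mathcal W). \tag{2.6}$$

For $j\in S_2$, (A1) gives $c\|\gamma_{0j}\|_2^2\le\operatorname{Var}\gamma_{0j}(T)\le Cv(\phi_{0j})^2$. Also $\|\widetilde\phi_j-\phi_{0j}\|_2\le C\tau$. By (A7), there is therefore a sequence $M_n\to\infty$ with

$$v(\widetilde\phi_j)\ge M_n\lambda\qquad(j\in S_2). \tag{2.7}$$

In particular, the constant components of $\widetilde\phi$ are exactly those in $S_1$.

*Step 2: comparison.* For any $\phi\in\mathcal V$, put $h=\phi-\widetilde\phi$ and $v_j=v(\phi_j)$. By convexity,

$$R(\phi)=\ell(\phi)-\ell(\widetilde\phi)-\ell'(\widetilde\phi)h\ge0.$$

Removing from $h$ the centered components $\phi_j-\int\phi_j$, $j\in S_1$, leaves an element of $\mathcal O$. So (2.6) yields

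$$L(\phi)-L(\widetilde\phi)\ge R(\phi)+\sum_jD_j,\qquad D_j=\begin{cases}p_\lambda(v_j)-C\tau v_j,&j\in S_1,\\ p_\lambda(v_j)-\tfrac12(a+1)\lambda^2,&j\in S_2.\end{cases}$$

Let $j\in S_1$, so that $v_j\le\|h_j\|_2$. If $\|h_j\|_2\le\lambda$, then $D_j=(\lambda-C\tau)v_j\ge0$. In every case $D_j\ge-C\tau\|h_j\|_2$.

Let $j\in S_2$. Then $D_j=0$ unless $v_j<a\lambda$. In that event (2.7) gives $\|h_j\|_2\ge(M_n-a)\lambda>\lambda$, so $D_j\ge-C\lambda\|h_j\|_2/M_n$.

With $\theta_n=C(\tau/\lambda+1/M_n)\to0$, we conclude that for all $\phi\in\mathcal V$,

$$L(\phi)-L(\widetilde\phi)\ \ge\ R(\phi)-\theta_n\lambda\sum_{j:\ \|h_j\|_2>\lambda}\|h_j\|_2\ \ge\ R(\phi)-\theta_n\|h\|^2. \tag{2.8}$$

In case (i), every $D_j$ is nonnegative, so $L(\phi)\ge L(\widetilde\phi)$. Equality forces $v_j=0$ on $S_1$ and $R(\phi)=0$. Then $\phi$ minimizes $\ell$ over $\mathcal O$, and $\phi=\widetilde\phi$.

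Case (ii) follows from (i), since a strict local minimizer of a convex function is its unique minimizer.

In case (iii), $R(\phi)\ge c\|h\|^2$ on $\Omega$, and (2.8) finishes the proof. □

Case (ii) with $\Omega=\mathcal V$ is the conclusion of [14] under the convexity on which its proof rests. Since $\tau/\delta$ may diverge arbitrarily slowly, Step 1 also gives the rate $\|\widetilde\phi-\phi_0\|=O_P(\delta)$ under the same hypotheses.

## 3. Examples

This section is not needed for the proof. It shows when the global conclusion holds in the usual models, and that it can fail.

**Example 1.** Assume the hypotheses of Theorem 2.2. For least squares, $q_2$ is constant, so (E) does not depend on $\phi$. By (iii), the oracle estimator is the unique global minimizer with probability tending to one.

For logistic and Poisson regression, $|q_3|\le q_2$. Hence $q_2(x+u,y)\ge e^{-|u|}q_2(x,y)$, as in Bach (2010)[1]. So (E) extends, with a smaller constant, to any set on which $\|[\phi-\phi^*]\|_\infty\le C$. This has two consequences, each holding with probability tending to one.

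(a) In these models (A4) gives $|\eta_i|\le M_0$ for some constant $M_0$. For any fixed $M>M_0$, Step 1 shows that $\widetilde\phi$ lies in $\{\phi:\|[\phi]\|_\infty\le M\}$. By (iii), it is the unique minimizer of $L$ on this set.

(b) If $p_n\sqrt{q_n}\,\lambda=O(1)$, then $\widetilde\phi$ is the unique minimizer on all of $\mathcal V$. To see this, put $\rho=(p_nq_n)^{-1/2}$. When $\|h\|\le\rho$, we have $\|[h]\|_\infty\le C$, and so $R(\phi)\ge c\|h\|^2$. By convexity, $R(\phi)\ge c\|h\|\min(\|h\|,\rho)$ everywhere. The term subtracted in the middle of (2.8) is at most $\theta_n\|h\|\min(\|h\|,\lambda\sqrt{p_n})$. Since $\lambda\sqrt{p_n}=O(\rho)$, the claim follows.

**Example 2.** We construct a logistic model in which the hypotheses printed in [14] hold, but $\widetilde\phi$ is not a global minimizer.

Let $p=p_n=d_n=q_n=4^k\asymp n^{1/8}$. Use cubic splines with equally spaced knots, $r=3$ and $\lambda=p^{-5/8}$. Let $H=(J-2I)^{\otimes k}$, where $J$ is the $4\times4$ matrix of ones. The entries of $H$ are $\pm1$, its rows are orthogonal, and each row sums to $\sqrt p$.

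Let $T$ be uniform on $[0,1]$. Independently, let $\mathbf X$ be $b$ times a uniformly chosen row of $H$, where $b$ is a large constant. Set

$$\phi_{0j}(t)=\phi_j^*(t)=\frac{t-1/2}{b\sqrt p}\quad(1\le j\le p),\qquad\text{so that}\quad\eta_i=T_i-\tfrac12 .$$

Conditions (A0)–(A2), (A4) and (A5) hold, with $q_1$ and $q_3$ bounded and $w_i\in[1/5,1/4]$. Since $\sqrt N\asymp p$, $\delta\asymp p^{-2}$ and $\|\gamma_{0j}\|_2\asymp p^{-1/2}$, so do (A6) and (A7).

We have $E\mathbf X_1\mathbf X_1^\top=b^2I$ and $\rho_{\min}(E\mathbf Z_1\mathbf Z_1^\top)\ge cb^2/q_n$. The corresponding sample matrices differ from these by $O_P(p/\sqrt n)=o_P(1/q_n)$ in Frobenius norm. Thus (A3) of [14], which bounds the eigenvalues of the weighted and unweighted Gram matrices of the $\mathbf X_i$, holds with probability tending to one. So does (E) at $\phi^*$, with $\kappa>1/(a-1)$ when $b$ is large.

Let $\mathbf u$ be the first row of $H$, and define $\psi_j=(1-u_j)\phi_{0j}$. More than half of the $\psi_j$ vanish. By (2.7), the penalty of $\psi$ is smaller than that of $\widetilde\phi$ by at least $(a+1)p\lambda^2/4$. On the other hand, orthogonality gives

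$$[\psi]_i-\eta_i=-\sqrt p\,(T_i-\tfrac12)\,I(\mathbf X_i=b\mathbf u),$$

whose expected absolute value is at most $p^{-1/2}$. The logistic loss is $1$-Lipschitz, and $\|[\widetilde\phi]-\eta\|_n=o_P(\lambda)$ by Step 1. Therefore

$$L(\psi)-L(\widetilde\phi)\le O_P(p^{-1/2})+o_P(p^{-5/8})-\tfrac14(a+1)\,p^{-1/4}.$$

This is negative with probability tending to one. So the probability that the oracle estimator is a global minimizer tends to zero.

## 4. Conclusions

Under the conditions of Section 2.3, selection consistency for the GVCPLM follows from the score expansion (2.5) and the comparison (2.8). It holds for a local minimizer, and for the minimizer over any convex set containing the oracle estimator on which $L$ is convex or (E) holds. For logistic and Poisson regression, it holds for the unrestricted minimizer when $p_n\sqrt{q_n}\,\lambda_n=O(1)$.

Example 2 shows that the unrestricted minimizer need not equal the oracle estimator without some additional condition. We have not determined the weakest such condition, nor whether $\Pr(\widehat S_1=S_1)\to1$ alone survives without one.
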